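# Connectedness of the Range of a Maximal Monotone Operator

Claude

*Autonomous unpublished manuscript*

*"La logique parfois engendre des monstres,"* wrote Poincaré in *Science et méthode*. We ask which Banach spaces admit monsters of one particular kind.

A maximal monotone operator with bounded range is everywhere defined, and its range is weak-star connected. We show that all such operators have norm connected range exactly when the space is reflexive. On an Asplund space much survives: the points where the operator is norm upper semicontinuous with norm compact value form a dense, pathwise connected set. This does not extend to all spaces without $\ell_1$. We construct a separable Banach space containing no copy of $\ell_1$, and on it a single-valued maximal monotone operator $T$ with bounded range, such that $\|Tx-Ty\|\ge1$ whenever $x\neq y$.

*Keywords:* Monotone operators, connected range, reflexivity, Asplund spaces, spaces not containing $\ell_1$, minimax theorem, ergodic measures

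## 1. Introduction

Throughout, $X$ is a real Banach space. Recall that $T\colon X\to2^{X^*}$ is *monotone* if $\langle x^*-y^*,x-y\rangle\ge0$ whenever $x^*\in T(x)$ and $y^*\in T(y)$, and *maximal monotone* if in addition it has no proper monotone extension. We write $\operatorname{dom}T$ and $R(T)$ for its domain and range, and $B(x,r)$ and $B[x,r]$ for open and closed balls. An *usco* is an upper semicontinuous multifunction with nonempty compact values. The space $X$ is *Asplund* if its separable subspaces have separable duals.

For maximal monotone $T$, the set $\operatorname{int}\operatorname{dom}T$ is convex, and on it $T$ is a locally bounded weak-star usco with convex values [2, 14]. If $R(T)$ is bounded, then $\operatorname{dom}T=X$ and $R(T)$ is weak-star connected. Borwein proves this by convex analysis [2, Theorem 2.8(c)], and uses it to show that locally maximal operators have ranges with convex norm closure [2, Theorem 4.10]. Our aim is to find out how much of this connectedness holds in the norm topology. There are three results.

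- The ranges of all maximal monotone operators with bounded range are norm connected, or even weakly connected, if and only if $X$ is reflexive (Theorem 3.1).
- If $X$ is Asplund, or $R(T)$ is separable, then the points of $\operatorname{int}\operatorname{dom}T$ where a maximal monotone $T$ is norm upper semicontinuous with norm compact value form a dense and pathwise connected subset (Theorem 4.3).
- On some separable space not containing $\ell_1$, there is a single-valued maximal monotone $T$ with bounded range and $\|Tx-Ty\|\ge1$ for all $x\ne y$ (Theorem 5.5).

The closest earlier examples concern convexity and dense type. Gossez [9] found an everywhere defined operator on $\ell_1$ whose range has nonconvex closure, and Bauschke, Moursi and Wang [1] gave further examples on rugged spaces. Svaiter [16] found operators with bounded range that are not of dense type. Recently Boţ [3], building on Yang [19], gave an operator on $c_0$ with disconnected domain; its range is necessarily unbounded.

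On the positive side, Kenderov [12] proved generic norm continuity on Asplund spaces. Veselý [17] proved that subdifferentials have pathwise connected ranges on spaces with a Fréchet smooth norm. Westphal and Schwartz [18] proved pathwise connectedness of an *exceptional* set arising for farthest points, whereas Theorem 4.3 concerns the good set.

Section 2 contains the variational principle behind both of our examples. Sections 3, 4 and 5 prove the three results in turn.

## 2. A Skew Variational Principle

Let $K$ be a nonempty compact convex subset of a Hausdorff locally convex space. Let $A(K)$ be the space of continuous affine functions on $K$, with the supremum norm.

### 2.1. The Skew Form

Call $V\colon K\to[0,1]$ *admissible* if it is the pointwise limit of a decreasing sequence $(V_j)_{j\ge0}$ in $A(K)$ with $0\le V_j\le1$. We regard the sequence as part of the data, and set
$$a_V(\nu,\mu):=\sum_{j\ge0}\big(V_{j+1}(\nu)V_j(\mu)-V_j(\nu)V_{j+1}(\mu)\big).$$
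Put $p_j:=V_j-V_{j+1}$. When $V(\nu)=V(\mu)=0$, the sum equals $\sum_{i,j}\operatorname{sgn}(i-j)p_i(\nu)p_j(\mu)$, which is the form of Gossez's skew operator [8]. Related triangular operators drive the examples in [3, 4, 19].

**Lemma 2.1.** *The function $a_V$ is skew-symmetric and affine in each variable, and $|a_V|\le1$. For fixed $\nu$, the function $\mu\mapsto a_V(\nu,\mu)+V(\nu)V(\mu)$ is continuous.*

**Proof.** The $j$th term is $p_j(\mu)V_{j+1}(\nu)-p_j(\nu)V_{j+1}(\mu)$. So $a_V$ is the difference of two nonnegative series, each with sum at most $1$, and the first assertions follow. Telescoping gives
$$a_V(\nu,\mu)+V(\nu)V(\mu)=V_0(\nu)V_0(\mu)-\sum_jp_j(\nu)\big(V_j(\mu)+V_{j+1}(\mu)\big),$$
and this series converges uniformly in $\mu$. $\square$

Note that $a_V(\nu,\mu)=0$ if $V_j(\nu)=0$ for all $j$, and also if $V_j(\nu)=V_j(\mu)$ for all $j$.

### 2.2. Solutions at Points of Continuity

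**Theorem 2.2 (Skew variational principle).** *Let $(V^k)$ be a countable family of admissible functions, let $\varepsilon_k>0$ be summable weights, and put $a:=\sum_k\varepsilon_ka_{V^k}$. For $u\in A(K)$, let $S(u)$ be the set of $\mu\in K$ such that*
$$u(\nu)-u(\mu)\le a(\nu,\mu)\qquad\text{for all }\nu\in K.\tag{1}$$

(a) *Each $S(u)$ is nonempty and convex, and $S$ has closed graph.*

(b) *If $\mu\in S(u)$ and $\mu'\in S(u')$, then $(u-u')(\mu)\ge(u-u')(\mu')$.*

(c) *Every $V^k$ is continuous at every point of every $S(u)$.*

**Proof.** Convexity is clear, and (b) follows by adding two instances of (1).

Consider any net $\mu_i\to\mu$ in $K$. Each $V^k$ is upper semicontinuous. After passing to a subnet we therefore have, for all $k$,
$$V^k(\mu_i)\to V^k(\mu)-s_k,\qquad 0\le s_k\le V^k(\mu).$$
By Lemma 2.1 and skew-symmetry, for each $\nu\in K$,
$$a(\nu,\mu_i)\to a(\nu,\mu)+\sum_k\varepsilon_ks_kV^k(\nu),\qquad a(\mu_i,\mu)\to-\sum_k\varepsilon_ks_kV^k(\mu).\tag{2}$$

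If $\mu\in S(u)$, take $\nu=\mu_i$ in (1). The limit gives $\sum_k\varepsilon_ks_kV^k(\mu)\le0$, so every $s_k$ vanishes. This proves (c).

Suppose instead that $u_i\to u$ in norm, and that for each $\nu$ we eventually have $u_i(\nu)-u_i(\mu_i)\le a(\nu,\mu_i)$. By (2),
$$u(\nu)-u(\mu)\le a(\nu,\mu)+\sum_k\varepsilon_ks_kV^k(\nu)\qquad\text{for all }\nu\in K.\tag{3}$$
Now put $\nu=\mu_i$ in (3) and pass to the limit a second time. We obtain
$$0\le-\sum_k\varepsilon_ks_kV^k(\mu)+\sum_k\varepsilon_ks_k\big(V^k(\mu)-s_k\big)=-\sum_k\varepsilon_ks_k^2.$$
Thus all $s_k$ vanish, and (3) says that $\mu\in S(u)$. In particular, $S$ has closed graph.

Finally, for a finite set $F\subset K$, the matrix $\big(u(\nu)-u(\nu')-a(\nu,\nu')\big)_{\nu,\nu'\in F}$ is skew-symmetric. The minimax theorem gives $\mu_F\in\operatorname{conv}F$ satisfying the inequality in (1) for $\nu\in F$. By the previous paragraph, any cluster point of the net $(\mu_F)$ lies in $S(u)$. $\square$

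For a bounded linear map $\Phi\colon X\to A(K)$ and $\mu\in K$, define $\Phi^*\mu\in X^*$ by $\langle\Phi^*\mu,x\rangle:=(\Phi x)(\mu)$.

**Corollary 2.3.** *For every such $\Phi$ and every $u_0\in A(K)$, the operator*
$$T(x):=\Phi^*\big(S(\Phi x+u_0)\big)$$
*is maximal monotone and everywhere defined, and has bounded range.*

**Proof.** Only maximality needs an argument. Let $(x,x^*)$ be monotonically related to the graph of $T$, and fix $h\in X$. For $t>0$ choose $\mu_t\in S(\Phi(x+th)+u_0)$. Then $\langle\Phi^*\mu_t,h\rangle\ge\langle x^*,h\rangle$. A cluster point as $t\downarrow0$ gives $y^*\in T(x)$ with $\langle y^*,h\rangle\ge\langle x^*,h\rangle$. Since $T(x)$ is convex and weak-star compact, separation yields $x^*\in T(x)$. $\square$

## 3. Connectedness and Reflexivity

**Theorem 3.1.** *For a Banach space $X$, these conditions are equivalent.*

(a) *$X$ is reflexive.*

(b) *Every maximal monotone operator on $X$ with bounded range has norm connected range.*

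(c) *Every such operator has weakly connected range.*

*Indeed, if $X$ is not reflexive, there are such an operator $T$ and $x^{**}\in X^{**}$ for which $x^{**}(R(T))$ lies in $\{0\}\cup[3/4,5/4]$ and meets both parts.*

**Proof.** The implication (a) ⇒ (b) is the classical Minty parametrization. Renorm so that $X$ and $X^*$ are locally uniformly convex [6]. The duality map $J$ is then single-valued and norm continuous, and $\langle Jx_n-Jx,x_n-x\rangle\to0$ forces $x_n\to x$. By [2, Corollary 4.9], each $w^*\in X^*$ has the form $y^*+Jx$ with $y^*\in T(x)$. For two such decompositions, monotonicity gives
$$\langle Jx_1-Jx_2,x_1-x_2\rangle\le\langle w_1^*-w_2^*,x_1-x_2\rangle.$$
Hence $x$ and $y^*$ are norm continuous functions of $w^*$, and $R(T)$ is a continuous image of $X^*$.

Since (b) ⇒ (c) is trivial, it remains to prove the last assertion. Let $X$ be nonreflexive. By James's criterion [11], there are bounded sequences $(z_m)$ in $X$ and $(f_n)$ in $X^*$ with
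$$f_n(z_m)=1\quad(n\le m),\qquad f_n(z_m)=0\quad(n>m).$$
Let $x^{**}$ be a weak-star cluster point of $(z_m)$, so that $x^{**}(f_n)=1$ for all $n$. Let $(b_k)$ list the functionals $\pm f_n$, each infinitely often. Put $\varepsilon_k:=4^{-k}/k$.

Let $I:=\{(k,n):1\le k\le n\}$, with rows $I_k:=\{(k,n):n\ge k\}$. Let $K\subset\ell_\infty(I)^*$ be the weak-star compact set of finitely additive probabilities on $I$. We regard $\ell_\infty(I)$ as a subspace of $A(K)$. Apply Corollary 2.3 with weights $\varepsilon_k$ and
$$V_j^k(\mu):=\mu\{(k,n):n\ge k+j\},$$
$$(\Phi x)(k,n):=f_n(x)+4^{-k}b_k(x),\qquad u_0(k,n):=-\varepsilon_k.$$

Fix $x\in X$, write $u:=\Phi x+u_0$, and let $\mu\in S(u)$. Each $V^k$ vanishes on the finitely supported probabilities, which are dense in $K$. So $V^k(\mu)=0$ by Theorem 2.2(c). Consequently
$$\mu=\sum_{i\in I}\mu\{i\}\delta_i+t\mu_\infty,$$
where $t\in[0,1]$ and $\mu_\infty\in K$ vanishes on every row. (When $t=0$, take for $\mu_\infty$ any cluster point of $(\delta_{(k,k)})$.) Observe that
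$$a(\mu_\infty,\mu)=0,\qquad u(\mu_\infty)\le\limsup_nf_n(x).$$

*Case 1: some $f_n(x)$ is nonzero.* Suppose that $t>0$. Test (1) with $\nu:=\mu+t(\delta_{(k,n)}-\mu_\infty)$. Since $a(\nu,\mu)=t\,a(\delta_{(k,n)},\mu)\le t\varepsilon_k$, we get
$$f_n(x)+4^{-k}b_k(x)-\varepsilon_k-\limsup_mf_m(x)\le\varepsilon_k.$$
Taking the upper limit in $n$ gives $b_k(x)\le2/k$ for every $k$. This forces all $f_n(x)$ to vanish, a contradiction. Hence $t=0$, and $\Phi^*\mu$ is a countable convex combination of the functionals $f_n+4^{-k}b_k$. Thus $x^{**}(\Phi^*\mu)\in[3/4,5/4]$.

*Case 2: all $f_n(x)$ vanish.* Now $u=u_0$. Testing (1) with $\mu_\infty$ gives $u_0(\mu)\ge0$, so $\mu$ vanishes on every row. For fixed $m$, the function $\Phi z_m$ tends to zero uniformly on $I_k$ as $k\to\infty$. Therefore $\langle\Phi^*\mu,z_m\rangle=0$ for every $m$, and $x^{**}(\Phi^*\mu)=0$.

The two cases occur at $x=z_1$ and $x=0$ respectively. $\square$

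## 4. Connectedness in Asplund Space

In this section $T$ is maximal monotone, $D:=\operatorname{int}\operatorname{dom}T$ is nonempty, and we assume that

$$X\text{ is Asplund, or }R(T)\text{ is norm separable.}\tag{H}$$

For $x\in D$, let $\alpha(x)$ be the infimum of those $r>0$ for which the image of some neighbourhood of $x$ is covered by finitely many balls of radius $r$. Put
$$E_\varepsilon:=\{x\in D:\alpha(x)\ge\varepsilon\},\qquad G:=\{x\in D:\alpha(x)=0\}.$$
Each $E_\varepsilon$ is closed in $D$. Since the graph of $T$ is norm closed, $x\in G$ exactly when $T(x)$ is norm compact and $T$ is norm upper semicontinuous at $x$.

We use monotonicity in the following form. If $T(w)$ meets $B[y^*,\gamma]$, then
$$\langle z^*-y^*,w-z\rangle\le\gamma\|w-z\|\qquad\text{whenever }z^*\in T(z).\tag{4}$$

### 4.1. The Exceptional Sets Do Not Separate

Hypothesis (H) enters only through the next lemma, whose argument is standard.

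**Lemma 4.1.** *Let $F\subset D$ be a nonempty intersection of an open and a closed set, with $T(F)$ bounded. Let $\Psi$ be a weak-star usco on $F$ with $\Psi(w)\subset T(w)\times T(w)$, and let $\gamma>0$. There are $(y_0^*,y_1^*)\in\Psi(F)$ and a nonempty relatively open $F'\subset F$ such that $T(w)$ meets both $B[y_0^*,\gamma]$ and $B[y_1^*,\gamma]$ for all $w\in F'$.*

**Proof.** Give $X^*\times X^*$ the maximum norm. If $R(T)$ is separable, cover $\Psi(F)$ by countably many closed $\gamma$-balls centred in it. The set of $w$ for which $\Psi(w)$ meets a given ball is closed in $F$, so Baire's theorem applies.

If $X$ is Asplund, take a minimal usco $\Psi_0\subset\Psi$. There is a weak-star open set $W$ such that $W\cap\Psi_0(F)$ is nonempty and has diameter less than $\gamma$ [14]. The open set $F':=\{w:\Psi_0(w)\subset W\}$ is nonempty, for otherwise $\Psi_0(\cdot)\setminus W$ would be a smaller usco. Any point of $W\cap\Psi_0(F)$ now serves. $\square$

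**Proposition 4.2.** *For each $\varepsilon>0$, the set $E_\varepsilon$ is nowhere dense, and $B\setminus E_\varepsilon$ is connected for every open ball $B\subset D$.*

**Proof.** By Lemma 4.1, every ball in $D$ contains a nonempty open set $O$ on which each value of $T$ meets a fixed ball $B[y^*,\varepsilon/2]$. By (4), $T(O)\subset B[y^*,\varepsilon/2]$. So $O$ misses $E_\varepsilon$, which proves the first assertion.

Suppose that $B\setminus E_\varepsilon$ is the union of two disjoint nonempty open sets. Their closures in $B$ cover $B$, and so meet in a nonempty set $F\subset E_\varepsilon$. The complements in $B$ of these closures are disjoint open sets $U$ and $V$ such that
$$B\setminus F=U\cup V,\qquad F\subset\overline U\cap\overline V.$$
These properties persist when all the sets are intersected with a smaller ball centred in $F$. We call this *shrinking*.

Put $\delta:=\varepsilon/10$. Using Lemma 4.1, shrinking, and subtracting a constant from $T$, we may assume that $T(B)\subset B[0,M]$ for some $M$, and that $T(w)$ meets $B[0,\delta]$ for all $w\in F$.

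*Step 1: $T$ has a jump along part of $F$.* Choose $u\in U$ so near the centre of $B$ that $B(u,2r)\subset B$, where $r:=\operatorname{dist}(u,F)$. Next choose $v\in V$ so near a point of $F\cap B(u,2r)$ that $B(v,2r')\subset B(u,2r)$, where $r':=\operatorname{dist}(v,F)$. Then $B(u,r)\subset U$ and $B(v,r')\subset V$. Fix $x_0\in F\cap B(v,2r')$.

Let $z\in B(v,2r')$ and $z^*\in T(z)$. The convex set
$$\{w\in B:\langle z^*,w-z\rangle>\delta\|w-z\|\}$$
misses $F$ by (4), and hence misses $U$ or $V$. If it misses $U$, taking the supremum over $w\in B(u,r)$ gives
$$r\|z^*\|\le3\delta r+\langle z^*,z-u\rangle.$$
Otherwise the same inequality holds with $v$ and $r'$. Put $h_1:=(x_0-u)/r$ and $h_2:=(x_0-v)/r'$, both of norm less than $2$. After shrinking about $x_0$, we have
$$\|z^*\|\le4\delta+\max_{i=1,2}\langle z^*,h_i\rangle\qquad\text{for all }z^*\in T(B).\tag{5}$$

Each $w\in F$ lies in $E_\varepsilon$, so there are $z_n\to w$ and $z_n^*\in T(z_n)$ with $\|z_n^*\|>9\delta$. By (5), a weak-star cluster point of $(z_n^*)$ shows that $T(w)$ meets one of the half-spaces $H_i:=\{x^*:\langle x^*,h_i\rangle\ge5\delta\}$. Thus the two relatively closed sets $\{w\in F:T(w)\cap H_i\ne\emptyset\}$ cover $F$, and one of them has nonempty interior in $F$. After shrinking, a single half-space $H\in\{H_1,H_2\}$ meets $T(w)$ for all $w\in F$.

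*Step 2: the nearby values lie close to a line.* Fix $0<\gamma<\delta/4$ such that
$$\gamma':=\gamma(3+16M/\delta)<\varepsilon.$$
Apply Lemma 4.1 to $\Psi(w):=(T(w)\cap B[0,\delta])\times(T(w)\cap H)$. Shrink so that its conclusion holds throughout $F$, and translate so that $B=B(0,R)$ with $0\in F$.

The functional $d^*:=y_1^*-y_0^*$ has norm at least $3\delta/2$. Choose a unit vector $q$ with $\langle d^*,q\rangle\ge\delta$. Monotonicity gives
$$|\langle d^*,w-w'\rangle|\le2\gamma\|w-w'\|\qquad(w,w'\in F).$$
So each line parallel to $q$ meets $F$ at most once, and $F$ misses the open convex sets
$$C_\pm:=\{w\in B:\pm\langle d^*,w\rangle>2\gamma\|w\|\}.$$

These sets cannot both lie in $U$. Otherwise, for $v'\in V$ near $0$, the points $v'\pm(R/2)q$ would lie in $U$, and the segment between them would meet $F$ twice. Likewise they cannot both lie in $V$. Hence every segment from $C_-$ to $C_+$ meets $F$.

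Put $\tau:=2\gamma R/\delta<R/2$, and let $p\in\ker d^*$ have norm $R/2$. Then $p\pm\tau q\in C_\pm$, so $w:=p+tq\in F$ for some $|t|\le\tau$. For $\|z\|<\tau$ and $z^*\in T(z)$, inequality (4) yields
$$\langle z^*-y_0^*,p\rangle\le\gamma\|w-z\|+2M\|tq-z\|\le3\gamma\|p\|+4M\tau=\gamma'\|p\|.$$
By the Hahn–Banach theorem, the bounded set $T(B(0,\tau))$ lies within $\gamma'$ of the line $y_0^*+\mathbb Rd^*$. Therefore $\alpha(0)\le\gamma'<\varepsilon$, contrary to $0\in E_\varepsilon$. $\square$

### 4.2. Paths of Continuity

**Theorem 4.3.** *Under* (H), *the set $G$ is a dense, pathwise connected $G_\delta$ subset of $D$. Any two points of the graph of $T|_G$ lie in a norm compact, norm connected subset of that graph. In particular, $T(G)$ is norm connected.*

**Proof.** We have $G=D\setminus\bigcup_mE_{1/m}$, so $G$ is a dense $G_\delta$. Fix $x,y\in G$. The continuous paths $[0,1]\to D$ from $x$ to $y$ form a nonempty Baire space in the uniform metric. The paths avoiding $E_{1/m}$ form an open subset.

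This subset is also dense. Given a path, divide it into pieces of small diameter, and move the interior division points slightly so that they avoid $E_{1/m}$. Consecutive points then lie in a small ball $B\subset D$. By Proposition 4.2 they can be joined in the connected open set $B\setminus E_{1/m}$.

Baire's theorem now gives a path from $x$ to $y$ with image $P\subset G$. As $T|_P$ is a norm usco with convex values, its graph is compact and connected. $\square$

**Corollary 4.4.** *Suppose that* (H) *holds and $\operatorname{dom}T=X$. Then $R(T)$ is a singleton or contains a norm arc.*

**Proof.** If $T$ is somewhere multivalued, its range contains a segment. Otherwise $T$ is norm-to-weak-star continuous on $X$ and norm continuous on $G$. If it is nonconstant, then it is nonconstant on the dense set $G$, and Theorem 4.3 applies. $\square$

## 5. A Limiting Example without $\ell_1$

Asplund spaces contain no copy of $\ell_1$, and one might hope that this weaker property suffices for Corollary 4.4. It does not. We first force the solutions of (1) to be ergodic measures. We then find a space without $\ell_1$ that separates ergodic measures uniformly.

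### 5.1. Ergodic Solutions

For a compact metric space $L$, let $\sigma$ be the shift on $L^{\mathbb Z}$. Let $K(L)$ be the weak-star compact convex set of $\sigma$-invariant Borel probabilities. Write $\mu(h):=\int h\,d\mu$ and
$$\mathcal E_n\omega:=\frac1n\sum_{i=0}^{n-1}\delta_{\sigma^i\omega}.$$
We need three classical facts. The ergodic measures are the extreme points of $K(L)$. For $\mu\in K(L)$, the measures $\mathcal E_n\omega$ converge for $\mu$-almost every $\omega$, and the limit is almost surely $\mu$ exactly when $\mu$ is ergodic. Finally, the invariant measures on single periodic orbits, which are ergodic, are dense in $K(L)$ [13].

The next lemma adapts the usual variance test for ergodicity.

**Lemma 5.1.** *For continuous $h\colon L^{\mathbb Z}\to[0,1]$, the sequence*
$$V_j^h(\mu):=\int\big((\mathcal E_{2^j}\omega)(h)\big)^2\,d\mu(\omega)$$
*defines an admissible function $V^h$ on $K(L)$. If $V^h$ is continuous at $\mu$ for a uniformly dense set of such $h$, then $\mu$ is ergodic.*

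**Proof.** The sequence decreases, by invariance and convexity of the square. Its limit is $\int\bar h^2\,d\mu$, where $\bar h(\omega):=\lim_n(\mathcal E_n\omega)(h)$. Thus $V^h(\nu)=\nu(h)^2$ on the dense set of ergodic $\nu$. Continuity at $\mu$ gives $V^h(\mu)=\mu(h)^2$, so $\bar h=\mu(h)$ almost everywhere. If this holds for a dense set of $h$, then $\mathcal E_n\omega\to\mu$ almost surely. $\square$

**Corollary 5.2.** *For each $\varepsilon>0$, there is a monotone, norm-to-weak-star continuous map $u\mapsto\mu_u$ from $C(L^{\mathbb Z})$ to the ergodic measures such that $\mu_u(u)\ge\max_{\nu\in K(L)}\nu(u)-\varepsilon$.*

**Proof.** Apply Theorem 2.2 to the functions $V^h$ for a countable dense set of $h$, with weights of sum $\varepsilon$. Each $S(u)$ is a nonempty convex set of extreme points, hence a singleton. Continuity follows from the closed graph, and the estimate from $|a|\le\varepsilon$. $\square$

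### 5.2. Separating the Ergodic Measures

**Lemma 5.3.** *There is a countable bounded set $W\subset A(K(L))$ such that*

(a) *$\sup_{g\in W}|g(\mu)-g(\mu')|\ge1$ for distinct ergodic $\mu,\mu'$;*

(b) *every sequence in $W$ has a weakly Cauchy subsequence.*

**Proof.** Metrize the probabilities on $L^{\mathbb Z}$ by
$$\rho(\mu,\nu):=\sum_i2^{-i}|\mu(\varphi_i)-\nu(\varphi_i)|,$$
where $(\varphi_i)$ is dense in the unit ball of $C(L^{\mathbb Z})$. Let $N_m\subset K(L)$ be a finite $m^{-2}$-net. Let $W$ consist of the functions
$$g_{m,y,n}(\mu):=\int\big(1-m\rho(\mathcal E_n\omega,y)\big)^+\,d\mu(\omega)\qquad(m,n\ge1,\ y\in N_m).$$

(a) Choose $y\in N_m$ with $\rho(\mu,y)\le m^{-2}$. For large $m$ we have $\rho(\mu',y)\ge1/m$. The ergodic theorem then gives
$$\lim_ng_{m,y,n}(\mu)\ge1-1/m,\qquad\lim_ng_{m,y,n}(\mu')=0.$$

(b) By dominated convergence, it suffices to find a pointwise convergent subsequence of a given sequence $g_i=g_{m_i,y_i,n_i}$. If $(m_i)$ is bounded, we may assume that $(m_i,y_i)$ is constant, and that $n_i$ is constant or tends to infinity. The ergodic theorem then gives convergence at every $\mu$.

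Otherwise we may assume that $m_i\to\infty$, that $y_i\to y\in K(L)$, and that $g_i(y)$ converges. Let $\psi_i$ be the integrand defining $g_i$. For any finite positive invariant measure $\lambda$, put $g_i(\lambda):=\lambda(\psi_i)$. By invariance,
$$\lambda=\int\mathcal E_{n_i}\omega\,d\lambda(\omega)\ge\int\psi_i(\omega)\,\mathcal E_{n_i}\omega\,d\lambda(\omega).$$
The right side is $g_i(\lambda)$ times a probability within $1/m_i$ of $y_i$. Hence
$$\lambda\ge\big(\limsup_ig_i(\lambda)\big)\,y.\tag{6}$$
Given $\mu\in K(L)$, let $t\ge0$ be the largest number with $\mu\ge ty$, and put $\lambda:=\mu-ty$. By (6) and the maximality of $t$, we have $g_i(\lambda)\to0$. Therefore $g_i(\mu)=tg_i(y)+g_i(\lambda)$ converges. $\square$

We also need a known form of the Davis–Figiel–Johnson–Pełczyński construction.

**Proposition 5.4 ([5, 7, 10, 15]).** *Let $W$ be a countable bounded subset of a Banach space $E$, and suppose that every sequence in $W$ has a weakly Cauchy subsequence. Then there are a separable Banach space $X$ containing no isomorphic copy of $\ell_1$ and a bounded linear map $j\colon X\to E$ with $W\subset j(B[0,1])$.*

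Indeed, the closed absolutely convex hull of $W$ inherits the subsequence property [15]. So the natural map $\ell_1(W)\to E$ is a Rosenthal operator, and such operators factor through spaces not containing $\ell_1$ [10].

### 5.3. The Operator

The preceding results already give a uniformly discrete range. To make the operator injective as well, we enlarge the alphabet so that the solution of (1) records $x$.

**Theorem 5.5.** *There are a separable, infinite-dimensional Banach space $X$ containing no isomorphic copy of $\ell_1$, and a single-valued maximal monotone operator $T\colon X\to X^*$ with bounded range, such that*
$$\|Tx-Tx'\|\ge1\qquad\text{for all distinct }x,x'\in X.$$

**Proof.** *Step 1: the space.* Let $L:=[0,1]^{\mathbb N}$. Lemma 5.3 and Proposition 5.4 give $X$ and $j\colon X\to A(K(L))$ with
$$\|j^*\mu-j^*\mu'\|\ge1\qquad\text{for distinct ergodic }\mu,\mu'\in K(L).\tag{7}$$
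In particular, $X$ is infinite-dimensional.

Fix a countable subset of the dual unit ball that separates the points of $X$. Let $(b_l,r_l)_{l\ge1}$ list the pairs consisting of a member of this set and a rational number, each pair infinitely often. Put
$$\eta_l:=\frac{2^{-l-2}}{1+|r_l|},\qquad\varepsilon_k:=2^{-k}\min_{l\le k}\eta_l.$$
Then $\sum_l\eta_l\le1/4$ and $\sum_{k\ge l}\varepsilon_k\le2^{1-l}\eta_l$.

*Step 2: the larger alphabet.* Choose distinct points $d_n\in[0,1]$ such that both $(d_{2n})$ and $(d_{2n+1})$ are dense. Let $C\subset\mathbb R^3$ be the closure of
$$\{(d_n,1/n,(-1)^n):n\ge1\},$$
and write its points as $(t,s,e)$. The set $C$ contains $[0,1]\times\{0\}\times\{\pm1\}$. Its points with $s>0$ are dense, and each of them is determined by $t$.

Put $\widehat L:=C^{\mathbb N}$. A point of $\widehat L^{\mathbb Z}$ is an array with entries in $C$, rows indexed by $k\in\mathbb N$, and time indexed by $\mathbb Z$. Let $s_k$ and $e_k$ denote the last two coordinates of the entry in row $k$ at time zero.

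Let $\pi\colon\widehat L^{\mathbb Z}\to L^{\mathbb Z}$ retain only the $t$-coordinates. This map is continuous and commutes with the shift. Its restriction to the Borel set $\Omega$ where all $s$-coordinates are positive is injective, with Borel inverse. Thus $\pi_*$ preserves ergodicity and is injective on measures carried by $\Omega$.

*Step 3: the operator.* For each $k$, consider the following countable group of admissible functions on $K(\widehat L)$:

- the functions $V^h$, where $h$ runs through a countable dense set of the continuous $[0,1]$-valued functions depending only on rows $1,\dots,k$;
- the function $\mu\mapsto\mu\{s_k=0\}$, with defining sequence $\big(\mu((1-s_k)^{n+1})\big)_{n\ge0}$.

Give the members of the $k$th group positive weights of sum $\varepsilon_k$. Let $a$ and $S$ be as in Theorem 2.2, for all the groups together.

Every solution of (1) is ergodic, by Lemma 5.1. Moreover, the periodic measures carried by $\Omega$ are dense in $K(\widehat L)$, as one sees by perturbing the letters of a periodic orbit. So Theorem 2.2(c) gives $\mu\{s_k=0\}=0$ for every solution $\mu$ and every $k$. By convexity, each $S(u)$ therefore consists of one ergodic measure, and by invariance this measure is carried by $\Omega$.

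Define
$$(\Phi x)(\nu):=(jx)(\pi_*\nu)+\sum_l\eta_l\langle b_l,x\rangle\nu(e_l),\qquad u_0(\nu):=-\sum_l\eta_lr_l\nu(e_l),$$
and let $\mu_x$ be the element of $S(\Phi x+u_0)$. By Corollary 2.3,
$$T_0x:=j^*\pi_*\mu_x+\sum_l\eta_l\,\mu_x(e_l)\,b_l$$
is maximal monotone and has bounded range.

*Step 4: the measure $\mu_x$ determines $x$.* Fix $l$ and a sign. Let $\nu$ be the image of $\mu_x$ under the map that replaces every entry $(t,s,e)$ of row $l$ by $(t,0,\pm1)$. Then $\nu\in K(\widehat L)$, $\pi_*\nu=\pi_*\mu_x$, and $\nu(e_k)=\mu_x(e_k)$ for $k\ne l$.

The defining sequences in the groups $k<l$ take the same values at $\nu$ and $\mu_x$. Hence $a(\nu,\mu_x)\le\sum_{k\ge l}\varepsilon_k$, and (1) gives
$$\big(\langle b_l,x\rangle-r_l\big)\big(\pm1-\mu_x(e_l)\big)\le2^{1-l}.\tag{8}$$

Let $x\ne x'$. After interchanging them if necessary, some listed pair $(b,r)$ satisfies $\langle b,x\rangle>r>\langle b,x'\rangle$. Along the infinitely many $l$ with $(b_l,r_l)=(b,r)$, inequality (8) shows that $\mu_x(e_l)\to1$ and $\mu_{x'}(e_l)\to-1$.

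So $\mu_x\ne\mu_{x'}$, and $\pi_*\mu_x$ and $\pi_*\mu_{x'}$ are distinct ergodic measures. By (7),
$$\|T_0x-T_0x'\|\ge1-2\sum_l\eta_l\ge\tfrac12.$$
The operator $T:=2T_0$ has the required properties. $\square$

## 6. Conclusion

The weak-star topology in the connectedness statement of [2] cannot be replaced by the weak topology on any nonreflexive space. In Asplund spaces, one norm component of the range still contains the values at all points of norm continuity. Absence of $\ell_1$ gives no such guarantee: the operator of Theorem 5.5 is norm-to-weak-star continuous, yet both its range and its graph are uniformly discrete.

We leave two questions open.

1. Which separable non-Asplund spaces carry an operator as in Theorem 5.5?
2. Can such a space have nontrivial type?
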